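\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

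\title{Oracle-Efficient Online Learning and Planning\\ with Logarithmic Dependence on Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Against a $\sigma$-smooth adversary, optimal regret depends logarithmically on $1/\sigma$, but oracle-efficient algorithms in general pay a power of $1/\sigma$, which is often exponential in the dimension. For linear and piecewise affine predictors, earlier work avoided this cost by assuming noiseless labels or a stronger kind of smoothing. We show that neither assumption is needed. Given an ordinary empirical risk minimization oracle for halfspaces in $\R^n$, a proper polynomial-time learner attains regret $\Otil(n^{3/2}\sqrt{T\log(1/\sigma)})$ against arbitrary labels, which is nearly optimal in both $T$ and $\sigma$. The learner uses synthetic examples to confine the oracle to the vertices of a hyperplane arrangement built from past data. With an oracle that accepts simple indicator terms, the method extends to losses that branch on affine functions of the parameter. This gives $\sqrt{T\log(1/\sigma)}$ rates for piecewise continuous prediction with polynomial boundaries. It also gives regret polynomial in the planning horizon for piecewise affine systems, with no stability assumption.
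\end{abstract}

\section{Introduction}

In smoothed online learning, the adversary must draw each context from a distribution with density at most $1/\sigma$ relative to a base measure \citep{rst11}. When that measure is known, every VC class can be learned with regret logarithmic in $1/\sigma$ \citep{hrs21}, so even exponentially small $\sigma$ is statistically harmless. The computational picture is worse. A learner that reaches a general class through an empirical risk minimization (ERM) oracle must pay a power of $1/\sigma$ in regret or in running time \citep{hk16,bdgr22,hhsy22}.

These lower bounds use unstructured classes. They leave open what happens for the classes that motivate much of the subject: halfspaces, piecewise affine (PWA) functions and hybrid dynamical systems. \citet{bs22} obtained logarithmic dependence on $1/\sigma$ for linear classification with noiseless labels. \citet{brs23} allowed arbitrary labels and asked which kinds of smoothing permit oracle-efficient regret polynomial in the dimension. They proved regret of order $(T/\sigma_{\rm dir})^{2/3}$ for affine boundaries, where $1/\sigma_{\rm dir}$ bounds the density of every one-dimensional projection of the context. This is useful when $\sigma_{\rm dir}$ is only polynomially small. Their planning bound is likewise polynomial in the Lipschitz constant of whole trajectories, which can be exponential in the planning horizon for unstable systems.

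We show that for halfspaces, PWA functions and PWA systems, all of these dependencies can be made logarithmic. Ordinary smoothness with exponentially small $\sigma$ is enough.

The main idea is to use the perturbation in Follow-the-Perturbed-Leader (FTPL) to change the set over which the oracle optimizes. Each past context defines hyperplanes in parameter space. We place parallel copies of them at geometrically spaced, slightly random offsets, and reward the oracle heavily for lying on a copy. In dimension $d$, no point lies on more than $d$ copies, so the oracle must return a vertex of the arrangement. There are exponentially many vertices, but each is named by $d$ hyperplanes from a polynomial-size list, and this makes FTPL stable. A determinant argument then shows that every comparator is imitated by a sequence of vertices that changes only about $d\log(1/\sigma)$ times. Our results are as follows.

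\begin{itemize}
\item In Section~\ref{sec:alg}, we give an algorithm for losses that branch on affine functions of the parameter. Theorem~\ref{thm:main} bounds its regret against an unconstrained adversary, with logarithmic dependence on the comparator's margin. Theorem~\ref{thm:smooth} deduces a small-loss bound against smooth adversaries.
\item In Theorem~\ref{thm:half}, we implement the algorithm for halfspaces using only unweighted zero-one ERM in the same dimension. The regret is $\Otil(n^{3/2}\sqrt{T\log(1/\sigma)})$, and Proposition~\ref{prop:lower} shows that the factor $\sqrt{T\log(1/\sigma)}$ is necessary. For inputs with $b$-bit coordinates, the regret is $\Otil(n^2\sqrt{bT})$ with no smoothing at all.
\item In Theorem~\ref{thm:poly}, we treat piecewise continuous prediction with boundaries of degree $r$. The rate $(T/\sigma)^{(4r-2)/(4r-1)}$ of \citet{brs23} becomes $\sqrt{rT\log(1/\sigma)}$, up to factors polynomial in the number of parameters and in $\log T$.
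\item In Theorem~\ref{thm:plan}, we obtain regret polynomial in the planning horizon for PWA systems that may be both discontinuous and unstable.
\end{itemize}

We do not claim that the powers of the dimension are optimal. Our planning result also needs affine dynamics within each mode, whereas \citet{brs23} allow Lipschitz dynamics. Appendix~\ref{app:related} discusses related work and the origins of the tools we use. The remaining appendices contain the proofs.

\section{Formal Setting and Notation}\label{sec:setting}

Let $\Theta=[-1,1]^d$, let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a loss, and let $T\ge2$. In round $t$, the learner picks $\theta_t\in\Theta$ and the adversary picks $z_t\in\mathcal Z$, independently given the history. Then $z_t$ is revealed. The history includes all of the learner's randomness from earlier rounds. For a comparator set $\Theta_0\subseteq\Theta$, write
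\[
\Lhat_T=\sum_{t=1}^T\ell(\theta_t,z_t),\qquad L_T(\theta)=\sum_{t=1}^T\ell(\theta,z_t),\qquad L^\star=\inf_{\theta\in\Theta_0}L_T(\theta),\qquad \reg_T=\Lhat_T-L^\star.
\]
The adversary is \emph{constrained to} a family $\cM$ if the conditional law of each $z_t$ belongs to $\cM$.

\begin{definition}
A distribution is \emph{$\sigma$-smooth} with respect to a base measure if its density is at most $1/\sigma$. A random vector $x$ is \emph{$\sigma_{\rm dir}$-directionally smooth} if $\ip{a}{x}$ has Lebesgue density at most $1/\sigma_{\rm dir}$ for every unit vector $a$. We take both parameters in $(0,1]$.
\end{definition}

We study losses that are evaluated in stages, with the outcome of each stage selecting the computation at the next.

\begin{definition}\label{def:program}
The loss $\ell$ is an \emph{$(H,K,Q,\Lambda)$-affine program} if the following hold for every $z$.
\begin{enumerate}
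\item[(i)] To each stage $h\in[H]$ and each sequence of \emph{modes} $k_{1:h-1}\in[K]^{h-1}$ are attached $Q$ affine functions, called \emph{tests}, of absolute value at most $1$ on $\Theta$. A parameter $\theta$ generates modes recursively: $k_h(\theta,z)$ is a function of $z$, the earlier modes, and the signs in $\{-,0,+\}$ of their attached tests at $\theta$. We write $q^{\theta,z}_{h,i}$ for the $i$th test that $\theta$ encounters at stage $h$.
\item[(ii)] For $\epsilon\in[0,1/2]$, call $\theta'\in\Theta$ \emph{$\epsilon$-close to $\theta$ on $z$} if $\|\theta'-\theta\|_\infty\le\epsilon$ and
\[
|q(\theta')-q(\theta)|\le\epsilon|q(\theta)|\qquad\text{for every test $q$ that $\theta$ encounters.}
\]
Whenever this holds, $|\ell(\theta',z)-\ell(\theta,z)|\le\Lambda\epsilon$.
\end{enumerate}
The \emph{margin} of $\theta$ on $z$ is $\mar(\theta,z)=\min_{h,i}|q^{\theta,z}_{h,i}(\theta)|$, and $B_\gamma(\theta)$ is the number of $t\in[T]$ with $\mar(\theta,z_t)<\gamma$.
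\end{definition}

Such a loss may have exponentially many pieces and may jump between them. We use two facts repeatedly. First, every test has $\|\nabla q\|_1\le1$, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. Second, closeness preserves the signs of the tests. By induction on $h$, a parameter close to $\theta$ therefore generates the same modes and encounters the same tests. It is convenient to add a round $0$ with no loss, whose context $z_0$ has one stage with the $2d$ tests $(1\pm\theta_i)/2$.

Smoothness enters through a single number.

\begin{definition}
The family $\cM$ has \emph{resolution} $\kappa\in(0,1]$ on $\Theta_0$ if $\pp_{z\sim\nu}(\mar(\theta,z)<\kappa)\le1/T$ for all $\nu\in\cM$ and $\theta\in\Theta_0$.
\end{definition}

The form of the oracle matters. If queries could contain arbitrary functionals, one could simulate exponential weights by placing independent noise on an exponentially large net. We allow only past losses and the following indicators of quantities that the loss already computes.

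\begin{definition}\label{def:oracle}
A \emph{pin} is a tuple $(t,h,i,b)$ with $b\in\R$. It is \emph{active} at $\theta$ if $q^{\theta,z_t}_{h,i}(\theta)=b$. Its \emph{features} are the functions
\[
\I[\text{the pin is active at }\theta]\quad\text{and}\quad \I[\text{the pin is active at }\theta\text{ and }k_{h'}(\theta,z_t)=k],\quad h'<h,\ k\in[K].
\]
A query is a list of terms, each a past loss $\ell(\cdot,z_t)$ or the negative of a feature. Its \emph{size} is the number of terms, counted with repetition. The oracle returns a point of $\Theta$ that minimizes their sum to within additive error $1$.
\end{definition}

These terms replace the linear perturbation of \citet{brs23} and add no decision variables. For halfspaces they will be ordinary labelled examples.

\paragraph{Notation.} Put $\iota=\log(dHKQ(2+\Lambda)T)$. The notation $O(\cdot)$ hides universal constants, and $\Otil(\cdot)$ also hides powers of $\iota$. Neither hides any dependence on smoothness or margins. We assume that the infima we write are measurable. Running times count real arithmetic operations; see Remark~\ref{rem:bits} for finite precision.

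\section{Follow the Perturbed Leader on an Arrangement}\label{sec:alg}

Consider first thresholds on the line. A fixed grid that resolves a $\sigma$-smooth adversary needs about $1/\sigma$ points. Suppose that we instead place grid points at $x_s\pm(1+\rho)^{-j}$ around every past context $x_s$, for a small constant $\rho$. If the nearest past context is at distance $\delta$ from the comparator, then some grid point is within $\rho\delta$ of the comparator. The two agree at least until a context arrives within distance $\delta/2$, and $\delta$ can halve only logarithmically often before it reaches the margin. In higher dimensions the analogous grid is too large to list, so we will have the oracle search it.

Set $\epsilon=1/(2+\Lambda T)$ and $\rho=\epsilon/(2d)$. Consider the intervals
\[
\pm\big[(1+\rho)^{-j},(1+\rho)^{1-j}\big],\qquad 1\le j\le\lceil T/\rho\rceil .
\]
After observing $z_t$, the learner \emph{draws the pins of round $t$}. For each position $(h,i)$ and each of these intervals, it creates one pin $(t,h,i,b)$ whose \emph{level} $b$ is independent and uniform on the interval. Since $(1+\rho)^{1/\rho}\ge2$, every position has the following property:
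\begin{equation}\label{eq:levels}
\text{if }2^{-T}\le|y|\le1,\text{ then one of its levels satisfies }|b-y|\le\rho|y|.
\end{equation}
Let $P_s$ be the set of pins of rounds $0,\dots,s$, and let $\Phi_s$ be the list of their features. Then
\[
|\Phi_s|\le m:=2\lceil T/\rho\rceil(THQ+2d)HK,\qquad \log(em)=O(\iota).
\]
Let $A_s(\theta)=\{\phi\in\Phi_s:\phi(\theta)=1\}$, and let $N_s(\theta)$ be the number of pins in $P_s$ that are active at $\theta$. The \emph{vertices} at time $s$ are the elements of $V_s=\{\theta\in\Theta:N_s(\theta)=d\}$.

\begin{lemma}\label{lem:generic}
Almost surely, for all $s$: (a) $N_s(\theta)\le d$ and $|A_s(\theta)|\le dH$ for all $\theta\in\Theta$; (b) $A_s(v)\not\subseteq A_s(v')$ for distinct $v,v'\in V_s$; and (c) the sets $V_s$ are finite, nonempty and increasing in $s$.
\end{lemma}

The vertices need not form a fine net of $\Theta$. The next proposition shows that they approximate each comparator in the directions that matter for the data.

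\begin{proposition}\label{prop:track}
Fix any contexts, and any draw of the pins for which Lemma~\ref{lem:generic} holds. Let $u\in\Theta$ and $\gamma\in[2^{-T},1]$, and let $G\subseteq\{0,\dots,T\}$ be a set of rounds, containing $0$, on which $u$ has margin at least $\gamma$. Then there are times $0=s_0<s_1<\dots<s_S<s_{S+1}=T+1$ with
\[
S\le d\log_2(1/\gamma),
\]
and vertices $v_l\in V_{s_l}$, such that $v_l$ is $\epsilon$-close to $u$ on $z_t$ for every $t\in G$ with $s_l<t<s_{l+1}$.
\end{proposition}

The proof is in Appendix~\ref{app:track}. We divide the gradient of each test by the test's value at $u$, and pin a basis of maximum determinant among the resulting vectors. The vertex obtained remains close to $u$ until a new test doubles that determinant.

The times $s_l$ depend on the comparator, so the learner does not know them. Algorithm~\ref{alg:main} runs $J=\lfloor\log_2T\rfloor+1$ copies of FTPL and switches among them. Copy $j$ restarts every $2^j$ rounds and uses the pins that were available at its last restart.

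\begin{algorithm}[ht]
\caption{Pinned FTPL}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} $\alpha\in(0,1]$. Set $\eta=3dH/\alpha$ and let $\lambda_1$ be uniform on $\{0,\dots,J-1\}$
\State \textbf{Draw} the pins of round $0$
\For{$t=1,\dots,T$}
\For{$j=0,\dots,J-1$}
\State $s\gets2^j\lfloor(t-1)/2^j\rfloor$
\State \textbf{Sample} $\xi_\phi=\lfloor\eta E_\phi\rfloor$ for $\phi\in\Phi_s$, with fresh independent $E_\phi\sim\mathrm{Exp}(1)$
\State $M\gets T+2+\sum_{\phi}\xi_\phi$
\State $\theta_t^j\gets\mathsf{Oracle}\Big(\sum_{\tau=s+1}^{t-1}\ell(\theta,z_\tau)-\sum_{\phi\in\Phi_s}\xi_\phi\phi(\theta)-MN_s(\theta)\Big)$
\EndFor
\State \textbf{Play} $\theta_t=\theta_t^j$ with $j\sim\lambda_t$, \textbf{observe} $z_t$, and \textbf{draw} the pins of round $t$
\State Let $\lambda'(j)\propto\lambda_t(j)e^{-\alpha\ell(\theta_t^j,z_t)}$ and $\lambda_{t+1}(j)=(1-\frac1T)\lambda'(j)+\frac1{JT}$
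\EndFor
\end{algorithmic}
\end{algorithm}

Each query has expected size $O(m(T+m\eta))$. This is polynomial in $d,H,K,Q,\Lambda,T$ and $1/\alpha$, and involves no margin or smoothness parameter. Let $\cG_t$ be generated by the history before round $t$ together with $z_t$, and set $\mu_t^j=\E[\ell(\theta_t^j,z_t)\mid\cG_t]$.

\begin{proposition}\label{prop:ftpl}
Almost surely, for every block $I=\{s+1,\dots,s+2^j\}\subseteq[T]$ with $2^j\mid s$ and every $v\in V_s$,
\[
\sum_{t\in I}\mu_t^j\le e^{\alpha}\Big(\sum_{t\in I}\ell(v,z_t)+\frac{3d^2H^2\log(em)}{\alpha}\Big).
\]
\end{proposition}

We prove this in Appendix~\ref{app:ftpl}. The term $MN_s$ forces the oracle to return a vertex. Raising the noise on that vertex's features by a constant makes it the leader after the next loss as well, and changes the probability of the noise very little. Combining the two propositions gives our main bound.

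\begin{theorem}\label{thm:main}
Let $\ell$ be an $(H,K,Q,\Lambda)$-affine program, and put
$\fC(\gamma)=d^3H^2\iota^2\big(\iota+\log(1/\gamma)\big)$.
Against any adaptive adversary and for every $\gamma\in(0,1]$, Algorithm~\ref{alg:main} satisfies
\[
\E\Lhat_T\le e^{3\alpha}\,\E\inf_{\theta\in\Theta}\big\{L_T(\theta)+B_\gamma(\theta)\big\}+O\big(\fC(\gamma)/\alpha\big).
\]
\end{theorem}

Against a smooth adversary, a covering argument bounds $B_\gamma$ uniformly over the comparators.

\begin{theorem}\label{thm:smooth}
Suppose in addition that the adversary is constrained to a family with resolution $\kappa$ on $\Theta_0$, and that $\E L^\star\le\bar L\le T$. With $\alpha=\min\{1,\sqrt{\fC(\kappa)/\bar L}\}$,
\[
\E\reg_T=O\Big(\sqrt{\fC(\kappa)\bar L}+\fC(\kappa)\Big).
\]
In particular, the choice $\bar L=T$ gives $\E\reg_T=\Otil\big(d^{3/2}H\sqrt{T\log(2/\kappa)}\big)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Here $\alpha\ge T^{-1/2}$, so the queries have polynomial expected size. Average regret $\varepsilon$ is reached after $\Otil(d^3H^2\log(2/\kappa)\varepsilon^{-2})$ oracle calls. To apply the theorem, it suffices to identify the tests and to prove a crude anti-concentration bound for them.

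\section{Halfspaces and Piecewise Continuous Functions}

\subsection{Halfspaces with a Standard ERM Oracle}

For $n\ge2$ and $w\in\R^n\setminus\{0\}$, let $h_w(x)=\sign\ip{w}{x}$, with $\sign(0)=+1$, and use the zero-one loss. A \emph{standard ERM oracle} takes a list of labelled points of $\R^n$ and returns some $w$ that misclassifies the fewest.

\begin{theorem}\label{thm:half}
There is a proper learner that makes $O(n\log T)$ calls per round to a standard ERM oracle, runs in expected time polynomial in $n$ and $T$, and can be tuned to have either of the following guarantees against adaptive adversaries with arbitrary labels.
\begin{enumerate}
\item[(a)] If each $x_t$ is conditionally $\sigma$-smooth with respect to the uniform measure on the unit ball, then
\[
\E\reg_T=\Otil\big(n^{3/2}\sqrt{T\log(2/\sigma)}\big).
\]
The same holds for $\sigma$-directionally smooth contexts in the ball.
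\item[(b)] If $x_t=(x_t',1)$ with arbitrary $x'_t\in\{-2^b,\dots,2^b\}^{n-1}$ and $b\ge1$, then $\E\reg_T=\Otil(n^2\sqrt{bT})$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:half}, implements a pin by a pair of examples $(a,+1)$ and $(-a,+1)$. Both are classified correctly exactly when $\ip{w}{a}=0$. Remark~\ref{rem:bits} explains how to dispense with the convention for ties. A classical argument shows that the rate in (a) is nearly optimal in $T$ and $\sigma$, even for inefficient learners.

\begin{proposition}\label{prop:lower}
If $\sigma\le1/4$ and $T\ge\log_2(1/\sigma)$, then every learner has expected regret $\Omega(\sqrt{T\log(1/\sigma)})$ against some adversary that is $\sigma$-smooth with respect to the uniform measure on the ball.
\end{proposition}

\subsection{Piecewise Continuous Prediction with Polynomial Boundaries}

Let $z=(x,y)$ with $x\in[-1,1]^n$, and let $\theta=(\theta_{\rm c},w_1,\dots,w_Q)\in[-1,1]^d$. Each $w_i$ lists the coefficients of a polynomial $f_{w_i}$ of degree at most $r$, where $r\ge1$. Consider
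\begin{equation}\label{eq:pw}
\ell(\theta,z)=g\big(\theta_{\rm c},\ (\I[f_{w_i}(x)\ge0])_{i\in[Q]},\ z\big),
\end{equation}
where $g$ takes values in $[0,1]$ and is $1$-Lipschitz in $\theta_{\rm c}$ for $\|\cdot\|_1$. This covers the tournament losses of \citet{brs23}, and in particular their formulation of PWA regression. Let $\Theta_0$ consist of the parameters with $\|w_i\|_\infty=1$ for all $i$. Nothing is lost by this restriction, since we may rescale each polynomial and replace the zero polynomial by $1$.

\begin{theorem}\label{thm:poly}
For the loss \eqref{eq:pw}, suppose each $x_t$ is conditionally $\sigma$-smooth with respect to the uniform measure on $[-1,1]^n$, and $y_t$ is arbitrary. Then Algorithm~\ref{alg:main}, tuned as in Theorem~\ref{thm:smooth}, has
\[
\E\reg_T=\Otil\big(d^{3/2}\sqrt{rT\log(2/\sigma)}\big).
\]
The same bound holds for any $\cM$ and $\Theta_0$ such that $\pp_\nu(|f_{w_i}(x)|\le a)\le a^{1/r}/\sigma$ for all $\nu\in\cM$, $\theta\in\Theta_0$, $i\in[Q]$ and $a>0$.
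\end{theorem}

The last condition is the one supplied by directional or polynomial smoothness in \citet{brs23}. There, the exponent $1/r$ determines the power of $T$ in the regret. Here it only multiplies $\log(1/\kappa)$ by $r$. The proof is in Appendix~\ref{app:apps}.

\section{Multi-Step Planning without Stability}

In each round, the learner now chooses an open-loop plan $\theta=\bar u_{1:H}\in[-1,1]^{pH}$. The context specifies affine maps $g_{h,k}$, vectors $w_{h,k}\in\R^{n+1}$, noises $\zeta_h\in\R^n$ and a cost $c$ with values in $[0,1]$. All of these may change between rounds. The state-input pairs $\mathbf v_h\in\R^n$ evolve by
\begin{equation}\label{eq:dyn}
\mathbf v_1=(0,\bar u_1)+\zeta_1,\qquad \mathbf v_{h+1}=\big(g_{h,k_h}(\mathbf v_h),\bar u_{h+1}\big)+\zeta_{h+1},\qquad k_h=\argmax_{k\in[K]}\ip{w_{h,k}}{(\mathbf v_h,1)}.
\end{equation}
Ties go to the smallest index, and $\zeta_1$ includes the initial state. The loss is $c(\mathbf v_{1:H})$.

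\begin{theorem}\label{thm:plan}
Suppose that in every round, for some $L\ge1$ and $\gamma_0\in(0,1]$:
\begin{enumerate}
\item Given the history, all the $g_{h',k}$ and $w_{h',k}$, and $\zeta_{1:h-1}$, the noise $\zeta_h$ is $\sigma_{\rm dir}$-directionally smooth.
\item $\|w_{h,k}\|_1\le1$, and for $k\ne k'$ the first $n$ coordinates of $w_{h,k}-w_{h,k'}$ have Euclidean norm at least $\gamma_0$.
\item For every plan and every prescribed sequence of modes, $\|\mathbf v_h\|_\infty\le L$ for all $h$.
\item If each coordinate of one trajectory differs from that of another by a relative error of at most $\epsilon\le1/2$, then their costs differ by at most $\Lambda\epsilon$.
\end{enumerate}
Then Algorithm~\ref{alg:main}, tuned as in Theorem~\ref{thm:smooth}, has regret against all plans bounded by
\[
\E\reg_T=\Otil\bigg(p^{3/2}H^{5/2}\sqrt{T\log\frac{2L}{\gamma_0\sigma_{\rm dir}}}\bigg).
\]
Its queries have expected size polynomial in $n,H,K,\Lambda$ and $T$.
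\end{theorem}

The fourth assumption holds with $\Lambda=D$ for costs that are $1$-Lipschitz in $\|\cdot\|_1$ on trajectories of $\ell_1$ norm at most $D$. It also holds with $\Lambda=3$ for the clipped quadratic cost $\min\{1,\|\mathbf v_{1:H}\|_2^2\}$, however large the states become.

Suppose only that $\|g_{h,k}(\mathbf v)\|_\infty\le R(1+\|\mathbf v\|_\infty)$ and $\|\zeta_h\|_\infty\le R$ for some $R\ge1$. Then the third assumption holds with $L=(3R)^H$, and the regret is
\[
\Otil\Big(p^{3/2}H^3\sqrt{T\log(3R/(\gamma_0\sigma_{\rm dir}))}\Big).
\]
The bound of \citet{brs23} can be exponential in $H$ in this situation. Each of our queries asks for one plan that performs well across the episodes already observed, with their dynamics unchanged and with added rewards for hitting specified levels. The proof is in Appendix~\ref{app:apps}.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2019)]{agh19} N.~Agarwal, A.~Gonen, and E.~Hazan. Learning in non-convex games with an optimization oracle. \emph{COLT}, 2019.
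\bibitem[Attias et~al.(2026)]{ahr26} I.~Attias, S.~Hanneke, and A.~Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem[Awerbuch and Kleinberg(2008)]{ak08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Balcan et~al.(2018)]{bdv18} M.-F.~Balcan, T.~Dick, and E.~Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. \emph{FOCS}, 2018.
\bibitem[Ben-David et~al.(2009)]{bps09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Block and Shetty(2025)]{bsh25} A.~Block and A.~Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective. arXiv:2502.10292, 2025.
\bibitem[Block and Simchowitz(2022)]{bs22} A.~Block and M.~Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. \emph{NeurIPS}, 2022.
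\bibitem[Block et~al.(2022)]{bdgr22} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.
\bibitem[Block et~al.(2023a)]{brs23} A.~Block, A.~Rakhlin, and M.~Simchowitz. Oracle-efficient smoothed online learning for piecewise continuous decision making. arXiv:2302.05430, 2023.
\bibitem[Block et~al.(2023b)]{bst23} A.~Block, M.~Simchowitz, and R.~Tedrake. Smoothed online learning for prediction in piecewise affine systems. \emph{NeurIPS}, 2023.
\bibitem[Carbery and Wright(2001)]{cw01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem[Daniely et~al.(2015)]{dgs15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Dud\'ik et~al.(2020)]{dudik20} M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~Schapire, V.~Syrgkanis, and J.~W.~Vaughan. Oracle-efficient online learning and auction design. \emph{J. ACM}, 2020.
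\bibitem[Haghtalab et~al.(2021)]{hrs21} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem[Haghtalab et~al.(2022)]{hhsy22} N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
\bibitem[Hazan and Koren(2016)]{hk16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Herbster and Warmuth(1998)]{hw98} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
\bibitem[Jerrum et~al.(1986)]{jvv86} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem[Kalai and Vempala(2005)]{kv05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
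\bibitem[Kane et~al.(2017)]{klmz17} D.~Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem[Neel et~al.(2019)]{nrw19} S.~Neel, A.~Roth, and Z.~S.~Wu. How to use heuristics for differential privacy. \emph{FOCS}, 2019.
\bibitem[Rakhlin et~al.(2011)]{rst11} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.
\bibitem[Suggala and Netrapalli(2020)]{sn20} A.~S.~Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}, 2020.
\bibitem[Syrgkanis et~al.(2016)]{sks16} V.~Syrgkanis, A.~Krishnamurthy, and R.~Schapire. Efficient algorithms for adversarial contextual learning. \emph{ICML}, 2016.
\bibitem[Ta-Shma(2015)]{ts15} N.~Ta-Shma. A simple proof of the isolation lemma. \emph{ECCC}, 2015.
\bibitem[Voitovych et~al.(2026)]{vbrs26} S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
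\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Smoothed Online Learning.}
The closest works are \citet{bs22} and \citet{brs23}, and we adapt our prediction and planning problems from the latter. \citet{bst23} study prediction in PWA systems under directional smoothness. For general classes, the oracle-efficient bounds of \citet{bdgr22} and \citet{hhsy22} are polynomial in $1/\sigma$. Recently, \citet{vbrs26} obtained regret of order $d\sqrt{T/\sigma}$, up to logarithms, for VC dimension $d$ and an arbitrary unknown base measure. Our improvement in $\sigma$ uses the geometry of both the class and the measure. The general agnostic reduction of \citet{ahr26} makes $O(T^{d+1})$ oracle calls.

ERM for halfspaces is NP-hard. An oracle available in \emph{every} dimension therefore acts as an NP oracle, with which one can sample from discretized exponential weights \citep{jvv86}. Theorem~\ref{thm:half} uses only the oracle for the class being learned.

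\paragraph{Follow the Perturbed Leader.}
The be-the-leader analysis follows \citet{kv05}. Linear perturbations for nonconvex losses give regret polynomial in the Lipschitz constant \citep{agh19,sn20}. Perturbing features that distinguish the experts is the idea behind separator sets and their generalizations \citep{sks16,dudik20,bsh25}. The noise shift in Proposition~\ref{prop:ftpl} belongs to that line of work, and is especially close to arguments of \citet{nrw19} and \citet{ts15}. A fixed separator set for halfspaces at resolution $\kappa$ needs size $\kappa^{-\Omega(1)}$, already in the plane. Our contribution is to make the oracle optimize over a changing subclass that does have few distinguishing features, and to show that this subclass suffices.

\paragraph{Spanners and Tracking.}
Bases of maximum determinant, and the determinant-doubling argument, come from the barycentric spanners of \citet{ak08}. Proposition~\ref{prop:track} is related in spirit to the inference dimension of halfspaces \citep{klmz17}, which is also logarithmic in the inverse margin. We combine the copies of FTPL using fixed share \citep{hw98} and the dyadic intervals of \citet{dgs15}.

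\paragraph{Dispersion.}
The quantity $B_\gamma(\theta)$ plays the role of dispersion at the comparator in \citet{bdv18}. Their exponentially weighted forecaster has regret logarithmic in the inverse dispersion radius, but requires sampling from a distribution that need not be log-concave. For affine programs, Theorem~\ref{thm:main} obtains this dependence through optimization.

\section{Proofs of Lemma~\ref{lem:generic} and Proposition~\ref{prop:track}}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Each pin active at $\theta$ comes with an equation $q(\theta)=b$, where $q$ is the test that $\theta$ encounters at the pin's position. We claim that almost surely, for all $\theta$, the gradients of these tests are linearly independent.

Order the pins by when their levels are drawn. If the claim fails at $\theta$, take a minimal dependent subfamily. Write its equations as $q_i(\theta)=b_i$ for $0\le i\le k$, with $b_0$ drawn last; the case $k=0$ is allowed. There are unique constants $c_i$, depending only on $q_0,\dots,q_k$, such that $q_0=c_0+\sum_{i\ge1}c_iq_i$. Hence
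\[
b_0=c_0+\sum_{i\ge1}c_ib_i.
\]
There are finitely many choices of earlier pins and of mode sequences, and all the associated tests and earlier levels are determined before $b_0$ is drawn. So $b_0$ would have to fall in a finite set determined before its draw, which has probability zero. A union bound over the pins proves the claim.

The claim gives $N_s\le d$. An active pin at stage $h$ has exactly $h$ features equal to one, and an inactive pin has none. This proves (a).

Suppose that $A_s(v)\subseteq A_s(v')$ for $v,v'\in V_s$. Each pin active at $v$ is then active at $v'$ with the same preceding modes, and hence with the same test. The two points solve the same $d$ independent equations, so $v=v'$. This proves (b), and also shows that $V_s$ is finite.

Choosing a positive level for each test $(1+\theta_i)/2$ gives a point of $V_0$. Finally, $N_s\le N_{s+1}\le d$ gives $V_s\subseteq V_{s+1}$.
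\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
For each test $q$ that $u$ encounters in a round of $G$, define
\[
a_q=\nabla q/q(u),\qquad\text{so that}\qquad \|a_q\|_2\le1/\gamma\quad\text{and}\quad \ip{a_q}{v-u}=\frac{q(v)-q(u)}{q(u)}\quad(v\in\R^d).
\]
Let $\Delta_s$ be the largest absolute determinant of $d$ such vectors taken from rounds at most $s$. Round $0$ supplies $e_i/(1-|u_i|)$, up to sign, for each $i$. Together with Hadamard's inequality, this gives $1\le\Delta_s\le\gamma^{-d}$.

\emph{The times.} Given $s_l$, choose tests $q_1,\dots,q_d$ that attain $\Delta_{s_l}$, and expand every $a_q$ as $\sum_ic_i(q)a_{q_i}$. Replacing $a_{q_i}$ by $a_q$ multiplies the determinant by $c_i(q)$. Thus $|c_i(q)|\le1$ for tests from rounds at most $s_l$. Let $s_{l+1}$ be the first later round of $G$ with a test satisfying $\max_i|c_i(q)|>2$, or $T+1$ if there is none. In the former case $\Delta_{s_{l+1}}>2\Delta_{s_l}$. It follows that $S\le d\log_2(1/\gamma)$.

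\emph{The vertices.} By \eqref{eq:levels}, the position of $q_i$ has a pin in $P_{s_l}$ whose level satisfies $|b_i-q_i(u)|\le\rho|q_i(u)|$. Let $v\in\R^d$ solve $q_i(v)=b_i$ for $i\in[d]$. Then $|\ip{a_{q_i}}{v-u}|\le\rho$. For every test $q$ that $u$ encounters in a round $t\in G$ with $t<s_{l+1}$, we obtain
\begin{equation}\label{eq:rel}
\frac{|q(v)-q(u)|}{|q(u)|}\le\rho\sum_{i=1}^d|c_i(q)|\le2d\rho=\epsilon.
\end{equation}
Applied to round $0$, this says that $|v_i-u_i|\le\epsilon(1-|u_i|)$ for every coordinate $i$. So $v\in\Theta$ and $\|v-u\|_\infty\le\epsilon$. By \eqref{eq:rel}, $v$ is therefore $\epsilon$-close to $u$ in all rounds of $G$ before $s_{l+1}$.

In particular, $v$ encounters the same tests as $u$ in those rounds, including $q_1,\dots,q_d$. These tests occupy distinct positions, so the $d$ chosen pins are distinct, and all are active at $v$. Hence $v\in V_{s_l}$, and we take it as the $l$th vertex.
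\end{proof}

\section{Proof of Proposition~\ref{prop:ftpl}}\label{app:ftpl}

Fix a realization of the contexts and pins for which Lemma~\ref{lem:generic} holds. The oracle's objective is at most $T-Md$ at every vertex. At every other point it is at least
\[
-\sum_\phi\xi_\phi-M(d-1)=T+2-Md.
\]
Since $V_s$ is nonempty, the oracle returns a vertex. On $V_s$, the objective in round $t$ equals $F_{t-1}(\cdot\,;\xi)-Md$, where
\[
F_t(v;\xi)=\sum_{\tau=s+1}^{t}\ell(v,z_\tau)-\sum_{\phi\in A_s(v)}\xi_\phi.
\]
Among the vertices within $1$ of the minimum of $F_{t-1}(\cdot\,;\xi)$ over $V_s$, let $v_t(\xi)$ have the largest loss on $z_t$. Let $v_t^+(\xi)$ minimize $F_t(\cdot\,;\xi)$ over $V_s$. Break ties by a fixed order. The noise in round $t$ is independent of $\cG_t$, so
\[
\mu_t^j\le\E_\xi\,\ell(v_t(\xi),z_t),
\]
where $\E_\xi$ integrates over the noise alone. The law of the noise is the same throughout the block.

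\emph{Stability.} Define $\Psi(\xi)$ by adding $3$ to the coordinates of $\xi$ in $A_s(v_t(\xi))$. Write $v=v_t(\xi)$. For any other vertex $v'$, Lemma~\ref{lem:generic}(b) gives
\[
F_t(v';\Psi(\xi))-F_t(v;\Psi(\xi))\ge-1-1+3|A_s(v)\setminus A_s(v')|\ge1.
\]
Here one $-1$ accounts for the oracle's error and the other for the loss in round $t$. Thus $v_t^+(\Psi(\xi))=v_t(\xi)$. This identity lets us recover $\xi$ from $\Psi(\xi)$, so $\Psi$ is injective.

Each coordinate of the noise has probability mass function proportional to $e^{-k/\eta}$ on $k=0,1,\dots$. The map $\Psi$ changes at most $dH$ coordinates, so $\pp(\xi)\le e^{3dH/\eta}\pp(\Psi(\xi))=e^\alpha\pp(\Psi(\xi))$. As losses are nonnegative,
\begin{equation}\label{eq:stab}
\mu_t^j\le e^\alpha\sum_\xi\pp(\Psi(\xi))\,\ell\big(v_t^+(\Psi(\xi)),z_t\big)\le e^\alpha\,\E_\xi\,\ell(v_t^+(\xi),z_t).
\end{equation}

\emph{Be the leader.} For fixed $\xi$, we have $\ell(v_t^+(\xi),z_t)\le\min_{V_s}F_t-\min_{V_s}F_{t-1}$. Summing over the block gives, for every $v\in V_s$,
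\[
\sum_{t\in I}\ell(v_t^+(\xi),z_t)\le\sum_{t\in I}\ell(v,z_t)+dH\max_\phi\xi_\phi.
\]
The maximum of at most $m$ standard exponential variables has mean at most $\log(em)$. Taking $\E_\xi$ and using \eqref{eq:stab} with $\eta=3dH/\alpha$ completes the proof.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:smooth}}\label{app:main}

We first give the fixed-share bound in a form that allows the sequence of copies to be chosen in hindsight. For $\pi\in\{0,\dots,J-1\}^T$, let $|\pi|$ be the number of maximal intervals on which $\pi$ is constant.

\begin{lemma}\label{lem:share}
Algorithm~\ref{alg:main} satisfies
\[
\E\Lhat_T\le e^{2\alpha}\,\E\min_\pi\Big\{\sum_{t=1}^T\mu_t^{\pi_t}+\frac2\alpha\big(1+|\pi|\log(JT)\big)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the law of the Markov chain that starts uniformly and, at each step, is resampled uniformly with probability $1/T$. Then $c(\pi):=-\log\Pi(\pi)\le1+|\pi|\log(JT)$. Write $X_t^j=\ell(\theta_t^j,z_t)$. By induction, $\lambda_t$ is the law of $\pi_t$ under the measure proportional to $\Pi(\pi)\exp(-\alpha\sum_{\tau<t}X_\tau^{\pi_\tau})$. The normalizing constants $W_t$ of these measures satisfy $W_1=1$ and
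\[
\frac{W_{t+1}}{W_t}=\sum_j\lambda_t(j)e^{-\alpha X_t^j}\le1-(1-e^{-\alpha})\ip{\lambda_t}{X_t}\le\exp\big(-\alpha e^{-\alpha}\ip{\lambda_t}{X_t}\big).
\]
Bounding $W_{T+1}$ below by a single term gives, for every $\pi$,
\begin{equation}\label{eq:hedge}
\sum_t\ip{\lambda_t}{X_t}\le e^\alpha\Big(\sum_tX_t^{\pi_t}+\frac{c(\pi)}\alpha\Big).
\end{equation}
Next, $\E[e^{\alpha X_t^j}\mid\cG_t]\le1+(e^\alpha-1)\mu_t^j\le\exp(\alpha e^\alpha\mu_t^j)$. Consequently
\[
Z=\sum_\pi\Pi(\pi)\exp\Big(\alpha\sum_t\big(X_t^{\pi_t}-e^\alpha\mu_t^{\pi_t}\big)\Big)
\]
has $\E Z\le1$, and hence $\E\log Z\le0$. Simultaneously for all $\pi$,
\[
\sum_tX_t^{\pi_t}\le e^\alpha\sum_t\mu_t^{\pi_t}+\frac{c(\pi)+\log Z}{\alpha}.
\]
Substitute this into \eqref{eq:hedge}, minimize over $\pi$, and use $\E\Lhat_T=\E\sum_t\ip{\lambda_t}{X_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma'=\epsilon\gamma/2$, so that $\log(1/\gamma')\le\log(1/\gamma)+2\iota$. If $\gamma'<2^{-T}$, then $T=O(\fC(\gamma))$ and the claim is trivial. Assume that $\gamma'\ge2^{-T}$.

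Fix a realization and any $\theta\in\Theta$. Put $u=(1-\epsilon\gamma)\theta$, and let $G$ consist of round $0$ and the rounds with $\mar(\theta,z_t)\ge\gamma$. We have $\|u-\theta\|_\infty\le\epsilon\gamma$. So for $t\in G\setminus\{0\}$, the point $u$ is $\epsilon$-close to $\theta$ on $z_t$ and has margin at least $\gamma/2$. Its margin in round $0$ is at least $\gamma'$.

Proposition~\ref{prop:track}, applied with $\gamma'$, provides $S\le d\log_2(1/\gamma')$ times $s_1,\dots,s_S$ and vertices $v_0,\dots,v_S$. Using Definition~\ref{def:program}(ii) twice, together with $\Lambda\epsilon\le1/T$, gives
\[
\ell(v_l,z_t)\le\ell(\theta,z_t)+\I[t\notin G]+2/T\qquad(s_l<t<s_{l+1}).
\]
Split each interval $\{s_l+1,\dots,s_{l+1}-1\}$ into its maximal dyadic blocks. There are at most two of each length. Let $\pi_t=j$ on each block of length $2^j$, and let $\pi_t=0$ at $s_1,\dots,s_S$. The total number of blocks and singletons is
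\[
N\le S+2J(S+1)=O\big(d\iota(\iota+\log(1/\gamma))\big),
\]
and $|\pi|\le N$. The vertex sets increase, so Proposition~\ref{prop:ftpl} applies with $v=v_l$ to every block of the $l$th interval. Therefore
\[
\sum_{t=1}^T\mu_t^{\pi_t}\le S+e^\alpha\Big(L_T(\theta)+B_\gamma(\theta)+2+\frac{3Nd^2H^2\log(em)}{\alpha}\Big).
\]
On an event of probability one, such a $\pi$ exists for every $\theta$. Lemma~\ref{lem:share} now gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\mathcal N$ be a maximal $\kappa/2$-separated subset of $\Theta_0$ for $\|\cdot\|_\infty$. Comparing volumes gives $|\mathcal N|\le(5/\kappa)^d$. Each $\theta\in\Theta_0$ is within $\kappa/2$ of some $u\in\mathcal N$. Whenever $\mar(u,z)\ge\kappa$, the point $\theta$ is $1/2$-close to $u$ on $z$, and so $\mar(\theta,z)\ge\kappa/2$. Thus $B_{\kappa/2}(\theta)\le B_\kappa(u)$.

By the definition of resolution and iterated conditioning, $\E e^{B_\kappa(u)}\le(1+(e-1)/T)^T\le e^2$. Jensen's inequality then yields
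\[
\E\sup_{\theta\in\Theta_0}B_{\kappa/2}(\theta)\le\log\sum_{u\in\mathcal N}\E e^{B_\kappa(u)}\le d\log(5/\kappa)+2.
\]
Apply Theorem~\ref{thm:main} with $\gamma=\kappa/2$. Since $e^{3\alpha}-1\le20\alpha$, we obtain $\E\reg_T\le20\alpha\bar L+O(\fC(\kappa)/\alpha)$. The stated choice of $\alpha$ gives the first bound. The second follows because also $\reg_T\le T$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:half} and Proposition~\ref{prop:lower}}\label{app:half}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Every halfspace has a representative with $\|w\|_\infty=1$. It lies on one of the $2n$ facets $\{w\in[-1,1]^n:w_i=\omega\}$, where $i\in[n]$ and $\omega\in\{\pm1\}$. Identify each facet with $\Theta=[-1,1]^{n-1}$. On a facet, the loss is a $(1,1,1,0)$-affine program. Its test is $\ip{w}{x}/\sqrt n$ in case (a) and $\ip{w}{x}/(n2^b)$ in case (b).

Run the $J$ copies of FTPL on each facet, with separate pins, and apply the fixed-share update to all $2nJ$ copies. Lemma~\ref{lem:share} holds with $2nJ$ in place of $J$. In the proof of Theorem~\ref{thm:main}, choose $\pi$ among the copies on the comparator's facet. In the proof of Theorem~\ref{thm:smooth}, use the union of $2n$ nets. Since $\log(2n)=O(\iota)$, both bounds hold for the union of the facets.

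\emph{Implementing a query.} Fix a facet $(i,\omega)$. The examples
\[
(-\omega e_i,-1),\qquad(\omega e_i\pm e_{i'},+1)\quad(i'\ne i)
\]
are all classified correctly exactly when $\omega w_i>0$ and $|w_{i'}|\le\omega w_i$ for all $i'$. Repeat each of them more times than the size of the rest of the sample. Every ERM solution then satisfies these inequalities, so $w/(\omega w_i)$ is a point $\theta(w)$ of the facet.

For a pin with equation $q(\theta)=b$, homogenizing $q-b$ gives a vector $a$ with
\[
\ip{w}{a}=\omega w_i\big(q(\theta(w))-b\big).
\]
The pair $(a,+1),(-a,+1)$ contributes no error if the pin is active, and one error otherwise. As $H=1$, the pin has a single feature $\phi$. Include $M+\xi_\phi$ copies of the pair for every pin, together with the real examples from the current block. On the facet, the number of errors equals the objective of Algorithm~\ref{alg:main} plus a constant. The sample has expected size polynomial in $n$ and $T$, and its points may be rescaled into the unit ball.

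\emph{Resolution in case (a).} One-dimensional marginals of the uniform measure on the ball have density at most $\sqrt n$. Under either assumption, the marginals of $x_t$ thus have conditional density at most $\sqrt n/\sigma$. Since $\|w\|_2\ge1$, the margin is below $\kappa$ with probability at most $2n\kappa/\sigma$. Take $\kappa=\sigma/(2nT)$.

\emph{Resolution in case (b).} Let $\mathcal X$ be the finite set of possible contexts, and fix a halfspace $h$. Slightly increasing the last weight removes all ties on $\mathcal X$ without changing any label. Hence the polyhedron
\[
\{w:h(x)\ip{w}{x}\ge1\text{ for all }x\in\mathcal X\}
\]
is nonempty. It has an extreme point because $\mathcal X$ spans $\R^n$, and Cramer's rule gives $\|w\|_\infty\le n!\,2^{bn}$ there. After normalization, this point represents $h$ with margin at least $\kappa=(n\cdot n!\,2^{b(n+1)})^{-1}$ on all of $\mathcal X$. Let $\Theta_0$ consist of these representatives. Every adversary has resolution $\kappa$ on $\Theta_0$, and $\log(1/\kappa)=O(n(b+\log n))$.

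In both cases, the bound of Theorem~\ref{thm:smooth} gives the result.
\end{proof}

\begin{remark}[Precision and ties]\label{rem:bits}
For rational contexts, standard linear programming arguments remove the need for real-valued levels and for a particular convention on ties. When $H=1$, each level in Lemma~\ref{lem:generic} must avoid at most $(m+1)^d$ values. Drawing it from $2nTm(m+1)^d$ equally spaced points of its interval makes the total failure probability at most $1/T$, and uses polynomially many bits.

A query is then a list of inequalities $f(\theta)\ge0$ and $f(\theta)>0$ with integer coefficients. Replace them by $f\ge-\tau^2$ and $f\ge\tau$, respectively. By Motzkin's transposition theorem and Cramer's rule, a small $\tau>0$ of polynomial bit length leaves the feasibility of every sublist unchanged, whether the new inequalities are read weakly or strictly. An oracle with either convention therefore identifies a largest feasible sublist, and a linear program finds a point satisfying it.
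\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the block construction of \citet{bps09}. Let $D=\lfloor\log_2(1/\sigma)\rfloor-1\ge1$. Split the half-ball $\{x_2>0\}$ into $2^D$ equal sectors according to the angle of $(x_1,x_2)$. Each sector has measure $2^{-D-1}\ge\sigma$, so its uniform distribution is $\sigma$-smooth. Up to null sets, halfspaces realize every threshold function on the ordered sectors.

The adversary performs a binary search over $2^D-1$ of the sectors, in $D$ epochs of length $\lfloor T/D\rfloor$. Within an epoch, it samples contexts uniformly from the middle sector of the current range and assigns independent uniform labels. It then keeps the thresholds that agree with the epoch's majority label.

The learner errs half the time in expectation. The surviving threshold agrees with every majority, so by Khintchine's inequality it gains $\Omega(\sqrt{T/D})$ per epoch. In any remaining rounds the adversary uses uniform contexts and labels, which contribute zero in expectation. The total is $\Omega(\sqrt{DT})$.
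\end{proof}

\section{Proofs of Theorems~\ref{thm:poly} and~\ref{thm:plan}}\label{app:apps}

We use the following inequality of \citet[Theorem~8]{cw01}. There is a universal constant $C\ge1$ such that, if $X$ has a log-concave density on $\R^n$ and $f\ne0$ is a polynomial of degree at most $r$, then
\begin{equation}\label{eq:cw}
\pp(|f(X)|\le a)\le Cr\big(a/\sqrt{\E f(X)^2}\big)^{1/r}\qquad\text{for all }a>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Use one stage with the tests $f_{w_i}(x)/d$. They are linear in $\theta$ and bounded by $1$. Closeness preserves their signs and moves $\theta_{\rm c}$ by at most $d\epsilon$ in $\|\cdot\|_1$. So \eqref{eq:pw} is a $(1,1,Q,d)$-affine program.

Under the last hypothesis of the theorem, the margin is below $\kappa$ with probability at most $Q(d\kappa)^{1/r}/\sigma$. We may take $\kappa=d^{-1}(\sigma/(QT))^r$, and Theorem~\ref{thm:smooth} gives the stated bound.

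It remains to verify this hypothesis, with a slightly smaller $\sigma$, for smooth distributions on the cube. Let $X$ be uniform on $[-1,1]^n$ and let $\|w\|_\infty=1$. The Legendre polynomials satisfy $(j+1)P_{j+1}=(2j+1)xP_j-jP_{j-1}$, so the absolute values of the coefficients of $P_j$ sum to at most $3^j$. The orthonormal polynomials $\sqrt{2j+1}\,P_j$ therefore have coefficients bounded by $6^j$. Their tensor products of total degree at most $r$ have coefficients bounded by $6^r$, and there are at most $d$ such products.

Expand $f_w$ in this orthonormal basis, with coefficient vector $\beta$. Then
\[
1=\|w\|_\infty\le6^r\|\beta\|_1\le6^r\sqrt d\,\|\beta\|_2=6^r\sqrt{d\,\E f_w(X)^2}.
\]
By \eqref{eq:cw}, every $\sigma$-smooth distribution gives $\{|f_w|\le a\}$ probability at most $6Cr\sqrt d\,a^{1/r}/\sigma$. This is the required hypothesis with $\sigma$ replaced by $\sigma/(6Cr\sqrt d)$. As $r\le d$, the replacement adds only $O(\iota)$ to $\log(1/\sigma)$.
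\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Once $k_{1:h-1}$ is prescribed, \eqref{eq:dyn} makes $\mathbf v_h$ an affine function of the plan. At stage $h$, use the $Q=n+\binom K2$ tests
\[
\frac{\ip{e_i}{\mathbf v_h}}{2L}\quad(i\in[n]),\qquad\frac{\ip{w_{h,k}-w_{h,k'}}{(\mathbf v_h,1)}}{2L}\quad(k<k').
\]
By assumptions 2 and 3, they are bounded by $1$. The signs of the second group determine $k_h$. If $\theta'$ is $\epsilon$-close to $\theta$, then the two plans generate the same modes, and the first group shows that their trajectories agree coordinatewise to relative error $\epsilon$. By assumption 4, the loss is an $(H,K,Q,\Lambda)$-affine program with $d=pH$.

Now fix a plan, and condition on the history, the maps $g$, the vectors $w$, and $\zeta_{1:h-1}$. This fixes $k_{1:h-1}$ and $\mathbf v_h-\zeta_h$. Each test at stage $h$ then takes the value $(\ip{a}{\zeta_h}+a_0)/(2L)$, with $a$ and $a_0$ fixed and $\|a\|_2\ge\gamma_0$. By assumption 1, its absolute value is below $\kappa$ with probability at most $4L\kappa/(\gamma_0\sigma_{\rm dir})$. A union bound over the $HQ$ positions shows that the adversary has resolution
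\[
\kappa=\frac{\gamma_0\sigma_{\rm dir}}{4LHQT}
\]
on $\Theta_0=\Theta$. Theorem~\ref{thm:smooth} gives the regret bound. The bound on query size is the one stated after Algorithm~\ref{alg:main}.
\end{proof}

\end{document}
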